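# Tempered winner-takes-all learners are nearly minimax estimators of multi-head conditional distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A winner-takes-all learner describes an ambiguous output by a list of hypotheses and their scores. Existing guarantees for the resulting distribution assume access to the population loss. We determine, up to logarithmic factors, the accuracy that can be reached from $n$ examples with one target per input. We assume that the targets lie in a bounded metric space and come from a mixture of $K\le\infty$ heads. Each head has parametric complexity $H$ and an unnormalized score bounded above and below, and each conditional support has dimension at most $k$.

A learner built from winner-takes-all and cross-entropy steps, each fitting a single head exactly, attains $p$-Wasserstein error $(H/n)^{1/\max\{k,4p\}}$ for every $K$. The input and output dimensions enter only through $H$. Adding joint likelihood fits gives a sharper rate, with three regimes in $K$. For $K\ge4$, this rate is minimax already for affine heads, once the input dimension is at least $2\log_2n$. The critical dimension, which is $2p$ for unconditional estimation, thus becomes $4p$.

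## 1. Introduction

Many prediction tasks admit several correct answers, while their training sets record only one per input. Winner-takes-all (WTA) training (Guzman-Rivera et al., 2012; Lee et al., 2016) handles this with a model that has several heads, and charges each example to the head that predicts it best.

Letzelter et al. (2024) turned such a model into a conditional density estimator, Voronoi-WTA. They proved that it converges weakly as the number of heads grows, and they derived its asymptotic quantization error. Both results assume a global minimum of the population objective over unrestricted heads. In their experiments, the method is less competitive on small datasets, which they attribute to the division of the data among the heads.

This leaves a basic question open. Must the sample size grow with the number of heads, or can the geometry of the conditional distribution limit the cost? We answer it for well-specified multi-head models with bounded outputs and bounded score modulation (Assumptions 2.1–2.3). All rates below hold up to logarithmic factors.

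1. We introduce *Tempered-WTA*. It selects hypotheses with WTA losses and learns their scores by cross-entropy at several temperatures. With $n\,\mathrm{polylog}(n)$ exact single-head fits, it attains a rate that is independent of the number of heads, in any bounded Polish output space.
2. We find the minimax rate jointly in the sample size, the number of heads, the complexity of a head and the intrinsic dimension. A version of Tempered-WTA with joint fits attains it. The lower bound holds for affine heads in logarithmic or higher input dimension.
3. We show that, in this worst case and when $k<4p$, locating the hypotheses needs polynomially fewer examples than scoring them.

## 2. Background

### 2.1 Winner-takes-all training

Let $\mathcal X$ be a measurable space, and let $(\mathcal Y,d)$ be a Polish metric space of diameter at most $1$. We observe $n$ independent copies of $(X,Y)$. The law of $X$ is arbitrary and unknown, and $P_x$ denotes the law of $Y$ given $X=x$.

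For hypotheses $f_i:\mathcal X\to\mathcal Y$ and a base loss $\ell$, the WTA loss of an example is $\min_i\ell(f_i(x),y)$. Score heads $\gamma_i(x)$ are trained by cross-entropy to predict the winner (Letzelter et al., 2023). Together they define
$$\hat P_x=\sum_i\gamma_i(x)\,\delta_{f_i(x)}.$$
For fixed $p\ge1$, we measure the error by
$$\mathcal R_p(\hat P)=\Big(\mathbb E\,W_p^p(\hat P_X,P_X)\Big)^{1/p}.$$
Here $W_p$ is the Wasserstein distance. The expectation covers the training data, the randomness of the learner and a fresh input.

### 2.2 Multi-head conditional distributions

A *head* is a pair $\theta=(f,w)$ of measurable maps: a hypothesis $f:\mathcal X\to\mathcal Y$ and an unnormalized score $w:\mathcal X\to[\kappa,1]$, where $\kappa>0$. The distance between two heads is
$$\sup_x\max\{d(f(x),f'(x)),\ |w(x)-w'(x)|\}.$$
The learner knows a class $\Theta$ of heads.

**Assumption 2.1 (Complexity).** There is $H\ge1$ such that, for each $\delta\le1$, the class $\Theta$ contains a $\delta$-net with at most $(2H/\delta)^H$ elements.

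For a network with bounded parameters that depends on them in a Lipschitz way, $H$ is the number of parameters up to logarithmic factors.

**Assumption 2.2 (Mixture).** There is a probability measure $\nu$ on $\Theta$, carried by at most $K\le\infty$ heads, such that
$$P_x=\frac{\int w(x)\,\delta_{f(x)}\,d\nu(f,w)}{\int w(x)\,d\nu(f,w)}.\tag{1}$$

The weights of $\nu$ may be arbitrarily small. The case $K=\infty$ allows any $\nu$. It includes every generator $Y=G(X,U)$ with independent noise $U$ whose sections $(G(\cdot,u),1)$ lie in $\Theta$. Hypotheses may cross, and $P_x$ need not have a density.

**Assumption 2.3 (Geometry).** There are $k>0$ and $B\ge1$ such that, for all $x$ and all $r\le1$, the support of $P_x$ is covered by at most $Br^{-k}$ sets of diameter at most $r$.

The support may move with $x$. Throughout, we write
$$\tau=H/n\le1.$$
The notation $a\lessapprox b$ means $a\le C(\log n)^Cb$, where $C$ depends only on $p,k,B,\kappa$.

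## 3. Limitations of current estimators

A model with $K$ heads has about $KH$ parameters. Bounds that count parameters therefore say nothing once $K>n/H$, although the known convergence result for Voronoi-WTA requires $K\to\infty$.

One could instead smooth the labels. Call an estimator *linear* if
$$\hat P_x=\sum_{i=1}^nL_i(x,Y_i),$$
where the signed measures $L_i(x,y)$ may depend on all training inputs. Nearest neighbours and kernel smoothers are linear when their tuning does not use the labels. So are histograms whose bin scores are fitted by least squares on fixed features. For signed estimates, we measure the error against $1$-Lipschitz functions bounded by $1$. For probability measures, this error is at most $W_p$.

**Proposition 3.1.** Let $t=\lceil\log_2(2n)\rceil$ and $m\ge4t$, and let $X$ be uniform on $\{0,1\}^m$. For every linear estimator, there is a single linear head with values in $[0,1]$ on which its root mean square error is at least $1/(\sqrt2\pi t)$.

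The proof is in Appendix B.4. The proposition does not cover histograms scored by a trained network, which are not linear.

## 4. Conditional distribution approximation

After dividing $n$ by three, we may assume that there are three independent blocks of $n$ examples. Fix an $n^{-6}$-net $\Theta_0\subset\Theta$ as in Assumption 2.1. A *single-head fit* is the minimization of an empirical loss over one element of $\Theta_0$. Set
$$\Lambda=6\log n,\qquad r_j=(2\Lambda)^{j-J},\quad j=0,\dots,J,$$
where $J$ is the least integer for which $r_0\le1/n$.

### 4.1 Greedy hypotheses

For each $j$, consider the WTA loss on the first block with base loss $\mathbf 1[d(y,y')>2r_j]$. Starting from the empty list, add $n$ heads one at a time. Each new head minimizes this loss while the earlier heads of its list are frozen.

Pool the $J+1$ lists. Denote the resulting hypotheses by $z_i(x)$, and set
$$D(x,y)=\min_id(y,z_i(x)).$$

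### 4.2 Tempered winners

Fix $x$ and define the soft assignments
$$\sigma_j(i\mid u)\propto\exp\big(-d(u,z_i(x))/r_j\big).$$
Given a target $y$, draw a chain of winners at increasing temperatures:
$$I_0\sim\sigma_0(\cdot\mid y),\qquad I_j\sim\sigma_j(\cdot\mid z_{I_{j-1}}(x)).$$
Let $M_j(x)$ be the transition matrix from $I_0$ to $I_j$.

The *label at level $j$* is $I_j$ with probability $\min\{1,(3-D(x,y)/r_j)_+\}$, and an abstention symbol $*$ otherwise. With probability $1/n$, it is then replaced by a uniform symbol. We write $\Pi_j(\cdot\mid x,y)$ for its law.

### 4.3 Scoring

At each level $j$, we predict the label from $x$ using the second block. For each dyadic $\eta\in[1/n,1/2]$, start from the uniform predictor $q_0$ and make $\lceil\Lambda^3/\eta\rceil$ updates
$$q_{t+1}(\cdot\mid x)=(1-\eta w(x))\,q_t(\cdot\mid x)+\eta w(x)\,\Pi_j(\cdot\mid x,f(x)).\tag{2}$$
In each update, $(f,w)\in\Theta_0$ minimizes the empirical cross-entropy of $q_{t+1}$. The last iterate is a candidate. The *greedy version* of Tempered-WTA uses only these candidates.

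The *full version* adds one candidate for each $K'\le n$. It maximizes the likelihood of the labels over all models (1) that have at most $K'$ heads in $\Theta_0$ and weights in $n^{-6}\mathbb Z$.

In both versions, $\hat q_j$ is the candidate with the lowest cross-entropy on the third block.

### 4.4 Prediction

At a new input $x$, solve the linear program
$$\gamma(x)\in\operatorname*{argmin}_{\gamma\text{ a probability vector}}\ \sum_{j=0}^Jr_j^p\,\big\|\gamma M_j(x)-\hat q_j(\cdot\mid x)\big\|_1,\tag{3}$$
where the norm omits the symbol $*$. The estimate is
$$\hat P_x=\sum_i\gamma_i(x)\,\delta_{z_i(x)}.$$
The procedure does not use $K$, $k$, $B$ or $\kappa$. Its greedy version makes $n\,\mathrm{polylog}(n)$ single-head fits.

**Shorter lists.** If $K$ is finite and known, one can replace $\hat P_x$ by the nearest measure carried by $K$ of its hypotheses. This at most triples the error, because moving each atom of $P_x$ to its nearest hypothesis costs at most $W_p(P_x,\hat P_x)$.

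**Densities.** If $\mathcal Y$ is a convex body in Euclidean space, one can spread each score over its Voronoi cell with a truncated Gaussian of scale $h$, as Voronoi-WTA does. Along each ray, truncation only shortens the displacement. The error therefore grows by at most $h(\mathbb E|\xi|^p)^{1/p}$, where $\xi$ is a standard Gaussian vector.

## 5. Theoretical properties

This section states the results and outlines the arguments. Complete proofs are in Appendix B.

### 5.1 Finite-sample rate

Let $k_*=\max\{k,4p\}$, and define
$$\varepsilon(K,\tau)=\begin{cases}(K\tau)^{1/(2p)}, & K\le\tau^{-1/2},\\[2pt] (K\tau)^{1/(2p)}\,(K^2\tau)^{-1/k_*}, & \tau^{-1/2}\le K\le\tau^{-1},\\[2pt] \tau^{1/k_*}, & K\ge\tau^{-1}.\end{cases}$$

**Theorem 5.1.** Under Assumptions 2.1–2.3, the greedy version of Tempered-WTA satisfies
$$\mathcal R_p(\hat P)\lessapprox(H/n)^{1/\max\{k,4p\}},$$
and the full version satisfies $\mathcal R_p(\hat P)\lessapprox\varepsilon(K,\tau)$.

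In the first regime, the rate is the one obtained by giving each head $n/K$ examples. Beyond $\sqrt{n/H}$ heads, geometry reduces this cost. If $k\le4p$, the last two expressions coincide, so further heads cost nothing.

*Sketch of proof.* The error $W_p^p$ is controlled by the label errors at all levels, with level $j$ weighted by $r_j^p$. Targets within $r_j$ of each other give label laws with a common envelope of bounded mass. The labels therefore behave as if there were only $r_j^{-k}$ classes, whatever the number of hypotheses. With step $\eta$, the updates (2) then reach squared Hellinger error $\eta r_j^{-k}+\tau/\eta$, up to logarithms. Optimizing in $\eta$ gives an $\ell^1$ error of $(\tau r_j^{-k})^{1/4}$. The worst level determines the rate.

### 5.2 Matching lower bound

Let $\mathcal X=[0,1]^m$, and let $\mathcal Y=[0,1]^k$ carry the sup norm, with $k$ an integer. The *affine heads* have $w\equiv1$ and $f(x)=Ax+c$ clipped to $\mathcal Y$, with all coefficients in $[-1,1]$. They satisfy Assumption 2.1 with $H=2k(m+1)$. Assumption 2.3 always holds with $B=2^k$.

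**Theorem 5.2.** Suppose that $K\ge4$, $m\ge2\log_2n$ and $H\le n$. There is an input law such that every estimator satisfies
$$\mathcal R_p(\hat P)\ge c\,\frac{\varepsilon(K,\tau)}{(\log n)^{3/2}}$$
for some mixture of at most $K$ affine heads. The constant $c>0$ depends only on $p$ and $k$.

Thus $\varepsilon(K,\tau)$ is the minimax rate in this setting, up to logarithms. For comparison, a single distribution of dimension $k$ can be estimated at the rate $n^{-1/\max\{k,2p\}}$, again up to logarithms (Weed and Bach, 2019; Singh and Póczos, 2018).

### 5.3 Hypotheses are cheaper than scores

**Proposition 5.3.** Under Assumptions 2.1–2.3, the hypotheses of Section 4.1 have quantization error
$$\big(\mathbb E\,D(X,Y)^p\big)^{1/p}\lessapprox(H/n)^{1/\max\{k,2p\}}.$$

The hypotheses are thus learned with the unconditional exponent. In the proof of Theorem 5.2, the support is known in advance, so the slower rate there is entirely due to the scores. For planar outputs, $p=1$ and $K=\infty$, the two rates are $(H/n)^{1/2}$ and $(H/n)^{1/4}$.

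## 6. Related work

**Multiple choice learning.** Rupprecht et al. (2017) related WTA minimizers to centroidal Voronoi tessellations. Letzelter et al. (2023, 2024) developed the probabilistic interpretation studied here. Soft assignments with a temperature appear in the annealed training of Perera et al. (2024), as an aid to optimization. Pal et al. (2022) proved generalization bounds for the WTA loss of linear heads. Those bounds grow with $K$ and do not concern the scores.

**Conditional distribution estimation.** Wasserstein rates are known for Lipschitz conditional laws (Bénézet et al., 2024), for Hölder conditional laws (Park et al., 2026), and for smooth densities on input-dependent manifolds (Tang and Yang, 2025). These results rely on smoothness in $x$, and their exponents deteriorate with the dimension of the inputs. Lim et al. (2025) estimate the mixing law of a random coefficient model, whereas we estimate $P_x$ and do not need $\nu$ to be identifiable.

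**Mixtures and transport.** Several of our tools are classical.

- Section 4.1 is greedy set cover with an Occam bound (Blumer et al., 1989).
- Greedy likelihood fitting and its square-root rate are due to Li and Barron (1999). The same rate is optimal for convex aggregation (Tsybakov, 2003), and this is the origin of our fourth root.
- Lemma B.1 is the usual likelihood deviation argument (Barron and Cover, 1991).
- Lemma B.5 adapts the multiscale coupling of Weed and Bach (2019) from partitions to Markov kernels.
- Proposition 3.1 is a dimension argument of the kind studied by Kamath et al. (2020).

We add two ingredients. The chain of tempered winners provides learned, input-dependent scales in an arbitrary metric space. The analysis of (2) allows input-dependent scores and depends on the mass of an envelope rather than on a bound for the ratios between components.

## 7. Limitations

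The model must be well specified, and the constants deteriorate as $\kappa\to0$. A single-head fit can itself be computationally hard, and the full version searches jointly over many heads. Tempered-WTA differs from the training scheme of Letzelter et al. (2024), and we prove nothing about gradient descent on their objective. Our guarantees concern Wasserstein error, not the log-likelihood of the targets. Finally, Theorem 5.2 is a worst case over input laws and needs $m\ge2\log_2n$. Other classes of heads, or a fixed input dimension, can allow faster rates.

## 8. Conclusion

For the multi-head models considered here, the sample size needed for a given accuracy is bounded in terms of the complexity of one head and the dimension of the conditional support, uniformly in the number of heads. WTA losses and tempered cross-entropy attain the worst-case optimal rate up to logarithms. It remains open whether the rate for small $K$ can be reached with single-head fits alone.

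## Organization of the Appendix

Appendix A fixes notation. Appendix B gives a deviation bound (B.1), the geometric estimates (B.2), the proof of Theorem 5.1 (B.3) and the lower bounds (B.4).

## A. Notations

The letters $c,C$ denote positive constants that depend only on $p,k,B,\kappa$. The symbol $\mathbb E_n$ denotes the average over the block in use. Ties are broken in a fixed order, and lexicographically in (3).

For $r\le1$, set
$$\mathcal N(r)=\min\{K,Br^{-k}\}.$$
The support of each $P_x$ is covered by at most $\mathcal N(r)$ closed sets of diameter at most $r$.

In the upper bounds we may take $n$ large, since the error never exceeds $1$. Then $J+1\le\Lambda$, $r_0\ge n^{-2}$, and there are at most $n^2$ labels. Moreover,
$$\log|\Theta_0|\le CH\log n,\qquad \Pi_j\ge n^{-3},\qquad \Lambda(r_0+\dots+r_j)\le 2\Lambda r_j=r_{j+1},$$
where $r_{J+1}=2\Lambda$.

## B. Theoretical results

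### B.1 Theoretical setup

**Lemma B.1.** Let $\mathcal G$ be a finite family of positive integrable functions of one observation, and let $\beta=\log(n|\mathcal G|)/n$. With probability at least $1-1/n$,
$$\mathbb E_n\log F\le\mathbb EF-1+\beta\qquad\text{for all }F\in\mathcal G.$$

*Proof.* The product of the $n$ values of $F$ has mean $(\mathbb EF)^n\le e^{n(\mathbb EF-1)}$. Apply Markov's inequality and a union bound. ∎

### B.2 Geometrical properties

**Lemma B.2 (Coverage).** For each $j$,
$$\mathbb P\big(D(X,Y)>2r_j\big)\lessapprox\min\{1,\sqrt{\tau\mathcal N(r_j)}\}.$$

*Proof.* Write $r=r_j$ and $\mu=\sqrt{\tau/\mathcal N(r)}\le1$. Call $(x,y)$ *light* if the closed ball of radius $r$ around $y$ has $P_x$-mass less than $\mu$. A light point of the support lies in a covering set of mass less than $\mu$. Light points therefore have probability at most $\mu\mathcal N(r)$.

Draw a head from $\nu$. If $(x,y)$ is not light, (1) shows that $d(f(x),y)\le r$ with probability at least $\kappa\mu$. After rounding the head to $\Theta_0$, this distance is at most $2r$.

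Let $\hat L_t$ be the empirical loss of list $j$ after $t$ steps, and let $\lambda$ be the empirical fraction of light points. At least a fraction $\hat L_t-\lambda$ of the points are neither covered nor light. The greedy head does at least as well as the random one, so
$$\hat L_{t+1}-\lambda\le(1-\kappa\mu)(\hat L_t-\lambda).$$

Take $t=\lceil\log n/(\kappa\mu)\rceil$, so that $t\tau\lessapprox\sqrt{\tau\mathcal N(r)}$. If $t>n$, then $t\tau>1$ and the claim is trivial. Otherwise $\hat L_t\le\lambda+1/n$.

Apply Lemma B.1 to the functions $e^{-\ell}$, where $\ell$ ranges over the $\{0,1\}$-valued losses of all lists of $t$ heads. With probability at least $1-1/n$, the population loss $L_t$ of the first $t$ greedy heads satisfies
$$(1-1/e)L_t\le\hat L_t+Ct\tau\log n.$$
Take expectations and use $\mathbb E\lambda\le\mu\mathcal N(r)$. Further hypotheses can only decrease $D$. ∎

*Proof of Proposition 5.3.* Since $D\le1$, Lemma B.2 gives
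$$\mathbb ED^p\le(2r_0)^p+\sum_{j<J}(2r_{j+1})^p\,\mathbb P(D>2r_j)\lessapprox\sup_{0<r\le1}r^p\min\{1,\sqrt{\tau\mathcal N(r)}\}.\tag{4}$$
The supremum is at most $C\tau^{p/\max\{k,2p\}}$. ∎

We turn to the chain of winners. Say that step $j$, started from a point $u$, *fails* if
$$d(u,z_{I_j})>\min_id(u,z_i)+\Lambda r_j.$$
This has probability at most $n^2e^{-\Lambda}=n^{-4}$. From any starting point, the chain therefore contains a failure with probability at most $n^{-3}$. In the absence of failures,
$$d(y,z_{I_j})\le D(x,y)+r_{j+1},\qquad d(z_{I_0},z_{I_j})\le r_{j+1}.\tag{5}$$

**Lemma B.3 (Envelope).** Fix $x$ and $j$. If $U\subset\mathcal Y$ has diameter at most $3r_j$, then
$$\sum_i\sup_{y\in U}\Pi_j(i\mid x,y)\le C.$$
Moreover, for all $y,y'$,
$$\|\Pi_j(\cdot\mid x,y)-\Pi_j(\cdot\mid x,y')\|_1\le Cd(y,y')/r_0.$$

*Proof.* The triangle inequality gives
$$\sigma_j(i\mid u)\le e^{2d(u,u')/r_j}\,\sigma_j(i\mid u').\tag{6}$$
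Fix $y_0\in U$ and let $y\in U$. If $D(x,y)\ge3r_j$, the label is $*$ before the uniform replacement. Otherwise, unless an earlier step has failed, (5) shows that step $j$ starts within $4r_j$ of $y$, hence within $7r_j$ of $y_0$. For $i\ne*$, it follows that
$$\Pi_j(i\mid x,y)\le e^{14}\sigma_j(i\mid y_0)+n^{-3}+\frac1{n\cdot\#\{\text{labels}\}}.$$
Sum over $i$, and add at most $1$ for the symbol $*$.

For the second claim, the label depends on $y$ only through the law of $I_0$ and the abstention probability. Both are $C/r_0$-Lipschitz in $y$, the first by (6). ∎

### B.3 Distribution estimation

Condition on the first block. Let $\rho_j(\cdot\mid x)$ be the law of the level-$j$ label given $X=x$.

**Lemma B.4 (Scores).** Both versions satisfy
$$\mathbb E\|\hat q_j(\cdot\mid X)-\rho_j(\cdot\mid X)\|_1\lessapprox(\tau\mathcal N(r_j))^{1/4}.$$
For the full version, the left side is also $\lessapprox\sqrt{K\tau}$.

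*Proof.* We drop the index $j$.

**Step 1: rounding.** Move each head of $\nu$ to a nearest element of $\Theta_0$. If $K\le n$, also round the weights to multiples of $n^{-6}$, keeping their sum equal to $1$ and without enlarging the support. Call the result $\nu^0$.

By Lemma B.3, the label law changes by at most $Cn^{-4}$ in $\ell^1$, uniformly in $x$. The labels of the last two blocks under the two laws can thus be coupled to agree with probability $1-Cn^{-3}$. Since the loss is bounded, we may assume that
$$\rho(i\mid x)=\frac1{\bar w(x)}\int w(x)\,\Pi(i\mid x,f(x))\,d\nu^0,\qquad\bar w(x)=\int w(x)\,d\nu^0\in[\kappa,1].$$

Let $s(i\mid x)$ be the maximum of $\Pi(i\mid x,f(x))$ over the heads in the support of $\nu^0$. Their hypotheses lie within $n^{-6}$ of the support of $P_x$. Lemma B.3 therefore gives
$$1\le V:=\sup_x\sum_is(i\mid x)\le C\mathcal N(r).$$

**Step 2: three deviation bounds.** For a predictor $q\ge n^{-3}$, define
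$$h^2(q)=\mathbb E_X\sum_i(\sqrt\rho-\sqrt q)^2,\qquad\Delta(q)=\mathbb E_n\log(\rho/q).$$
Fix $\eta$ and a finite family $\mathcal Q$ of such predictors, and let $\beta=\log(3n|\mathcal Q|)/n$. We claim that, with probability at least $1-1/n$, every $q\in\mathcal Q$ satisfies
$$h^2(q)-2\beta\le\Delta(q)\le\Lambda\big(Ch^2(q)+\beta\big),\tag{7}$$
$$\mathbb E_n\Big[\bar w\Big(\frac{\rho}{q+\eta s}-1\Big)\Big]\ge\frac\kappa2h^2(q)-2\eta V-2\beta.\tag{8}$$
Each of the three inequalities comes from Lemma B.1.

Put $u=\sqrt{q/\rho}$. Then $\mathbb E(u-1)=-h^2/2$ and $\mathbb E(u-1)^2=h^2$. The choice $F=u$ gives the left side of (7).

For the right side, take $F=u^{-2/\Lambda}$, which is at most $e^{1/2}$. We have
$$F-1+\tfrac2\Lambda(u-1)\le C(u-1)^2.$$
This follows from Taylor's formula when $u\ge1/2$, and from the bound on $F$ when $u<1/2$. Hence $\mathbb EF-1\le Ch^2$.

For (8), put $q'=q+\eta s$, $v=\sqrt{q'/\rho}$ and $F=1+\bar w(v-1)$. Concavity of the logarithm gives
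$$-2\log F\le-2\bar w\log v\le\bar w(v^{-2}-1).$$
At each $x$, we have $\sum_i(\sqrt{q'}-\sqrt q)^2\le\eta V$, and therefore
$$\sum_i\sqrt{\rho q'}-1\le-\frac12\sum_i(\sqrt\rho-\sqrt{q'})^2+\frac{\eta V}2\le-\frac14\sum_i(\sqrt\rho-\sqrt q)^2+\eta V.$$
Thus $\mathbb EF-1\le-\kappa h^2/4+\eta V$, which proves (8).

**Step 3: the greedy candidates.** Let $N=\lceil\Lambda^3/\eta\rceil$. Take for $\mathcal Q$ all predictors that can be reached by at most $N$ updates (2). They are all at least $n^{-3}$, and $\beta\lessapprox\tau/\eta$.

For a head in the support of $\nu^0$, write $\Pi=\Pi(i\mid x,f(x))$. Since $\eta\le1/2$ and $w\Pi\le s$,
$$\log\Big(1-\eta w+\frac{\eta w\Pi}q\Big)\ge\log(1-\eta w)+\log\Big(1+\frac{\eta w\Pi}q\Big)\ge-\eta w-\eta^2+\frac{\eta w\Pi}{q+\eta s}.$$
The average of the right side under $\nu^0$ is
$$\eta\bar w\Big(\frac\rho{q+\eta s}-1\Big)-\eta^2.$$
The greedy head gains at least this much on the sample. By (8), followed by the right side of (7),
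$$\begin{aligned}\Delta(q_{t+1})&\le\Delta(q_t)-\eta\Big(\frac\kappa2h^2(q_t)-3\eta V-2\beta\Big)\\&\le\Big(1-\frac{c\eta}\Lambda\Big)\Delta(q_t)+C\eta(\eta V+\beta).\end{aligned}$$
Since $\Delta(q_0)\le\Lambda$, iteration gives
$$\Delta(q_N)\le\Lambda e^{-c\Lambda^2}+C\Lambda(\eta V+\beta).$$
The left side of (7) then yields
$$\mathbb Eh^2(q_N)\lessapprox\eta\mathcal N(r)+\tau/\eta.$$

We may assume $\tau\mathcal N(r)\le1$, as the claim is trivial otherwise. Then $\sqrt{\tau/\mathcal N(r)}\in[1/n,1]$, so one of the steps $\eta$ is within a factor $2$ of it. Its candidate satisfies $\mathbb Eh^2\lessapprox\sqrt{\tau\mathcal N(r)}$.

**Step 4: the joint candidates.** If $K>n$, then $K\tau>1$ and there is nothing to prove. If $K\le n$, the family searched for $K'=K$ contains $\rho$, and its log-cardinality is at most $CKH\log n$. Its maximum likelihood element has $\Delta\le0$. By (7), it satisfies $\mathbb Eh^2\lessapprox K\tau$.

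**Step 5: validation.** Condition also on the second block, and apply (7) on the third block to the at most $2n$ candidates. The selected one minimizes $\Delta$. With probability at least $1-1/n$, it therefore satisfies
$$h^2(\hat q)\le C\Lambda\Big(\min_qh^2(q)+\frac{\log n}n\Big).$$
Finally, $\mathbb E_X\|q-\rho\|_1\le2h(q)$ by the Cauchy–Schwarz inequality. ∎

Next we convert label errors into transport cost. For fixed $x$, identify a probability vector $\gamma$ with the measure $\sum_i\gamma_i\delta_{z_i(x)}$.

**Lemma B.5 (Transport).** For all probability vectors $\gamma,\gamma'$,
$$W_p^p(\gamma,\gamma')\le C\Lambda^{2p}\sum_{j=0}^Jr_j^p\,\|(\gamma-\gamma')M_j\|_1+2n^{-3}.$$

*Proof.* Run the chain twice, from $I_0\sim\gamma$ and from $I_0\sim\gamma'$. At level $j$, let $u_j$ and $u_j'$ be the sub-probability laws of $I_j$ on the paths that have not yet been removed. Remove the common part $u_j\wedge u_j'$ from both sides, with a removal probability that depends only on the current state.

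Equal measures are removed from the two sides. By induction, $u_j-u_j'=(\gamma-\gamma')M_j$. The mass that survives level $j$ on each side is therefore $\frac12\|(\gamma-\gamma')M_j\|_1$.

Pair the paths removed at level $j$ so that they share the state $I_j$. Pair the final survivors arbitrarily. The starting states of the paired paths form a coupling of $\gamma$ and $\gamma'$, whose cost we bound as follows.

- Pairs that contain a failure have total mass at most $2n^{-3}$ and distance at most $1$.
- Pairs formed at level $0$ have distance $0$.
- The remaining pairs formed at level $j\ge1$ have mass at most $\frac12\|(\gamma-\gamma')M_{j-1}\|_1$. By (5), their distance is at most $2r_{j+1}=8\Lambda^2r_{j-1}$.
- The final survivors have mass $\frac12\|(\gamma-\gamma')M_J\|_1$ and distance at most $1=r_J$.

Adding these contributions proves the lemma. ∎

*Proof of Theorem 5.1.* Let $K_0=\min\{K,1/\tau\}$ for the full version, and $K_0=1/\tau$ for the greedy version. Set
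$$a(r)=\min\{\sqrt{K_0\tau},\ (\tau r^{-k})^{1/4}\},\qquad S=\sup_{0<r\le1}r^pa(r).$$
We have $S\ge\sqrt\tau\ge n^{-1/2}$ and $\min\{1,\sqrt{\tau\mathcal N(r)}\}\le Ca(r)$.

Let $\gamma^\circ(x)$ be the law of $I_0$ given $X=x$. By (4) and (5),
$$\mathbb EW_p^p(P_X,\gamma^\circ(X))\le\mathbb E(D+r_1)^p+n^{-3}\lessapprox S.$$

The law of $I_j$ is $\gamma^\circ M_j$. The label differs from $I_j$ only if $D>2r_j$ or if the uniform replacement occurs. Lemmas B.2 and B.4 therefore give
$$\mathbb E\|\gamma^\circ M_j-\hat q_j\|_1\lessapprox a(r_j).$$
The vector $\gamma^\circ$ is a competitor in (3), so
$$\mathbb E\sum_jr_j^p\|(\gamma-\gamma^\circ)M_j\|_1\le2\,\mathbb E\sum_jr_j^p\|\gamma^\circ M_j-\hat q_j\|_1\lessapprox S.$$
Lemma B.5 and the triangle inequality yield $\mathcal R_p^p\lessapprox S$.

It remains to compute $S$. If $k\le4p$, both branches of $r^pa(r)$ are nondecreasing, and the supremum is attained at $r=1$. If $k>4p$, the second branch is decreasing, and the supremum is attained at $r=\max\{1,K_0^2\tau\}^{-1/k}$. In both cases,
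$$S=\sqrt{K_0\tau}\,\max\{1,K_0^2\tau\}^{-p/k_*}=\varepsilon(K_0,\tau)^p.\qquad∎$$

### B.4 Lower bounds

*Proof of Theorem 5.2.*

**Step 1: parameters.** Let $K_1=\min\{K,\tau^{-1}\}$ if $k>4p$, and $K_1=\min\{K,\tau^{-1/2}\}$ otherwise. In both cases,
$$\varepsilon(K,\tau)^p=\sqrt{K_1\tau}\,\max\{1,K_1^2\tau\}^{-p/k}.$$
Let $L=\max\{1,\lfloor K_1^2\tau/4\rfloor\}$. Since $K_1\tau\le1$, we have $4L\le\max\{K_1,4\}$. Let $N=2^b\ge1$ be the largest power of two with $4NL\le\max\{K_1,4\}$. Then
$$NL\asymp K_1,\qquad L\asymp\max\{1,K_1^2\tau\},\qquad\tau LN^2\le C,\qquad b\le\log_2n.$$

**Step 2: the family.** Put $T=m-b\ge m/2$. The input is $X=(e_t,v)$, where $e_t$ is a uniform basis vector of $\mathbb R^T$ and $v$ is independent and uniform on $\{0,1\}^b$.

Let $r=1/\lceil L^{1/k}\rceil$ and $s=r/(b+2)$. Choose distinct points $c_1,\dots,c_L$ in $\{0,r,\dots,1-r\}^k$. Denote the first basis vector of $\mathbb R^k$ by $\mathbf e$. The *atoms* are the points
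$$y_{l,i}=c_l+is\,\mathbf e,\qquad0\le i\le b+1.$$
Any two atoms are at distance at least $s$.

Place a constant head on each atom, with equal weights that sum to $1-\lambda$. Given bits $\omega=(\omega_{l,a,t})$, add, for each $l\le L$ and $a\in\{0,1\}^b$, the affine head
$$f_{l,a}(e_t,v)=c_l+s\,(a\cdot v+\omega_{l,a,t})\,\mathbf e$$
with weight $\lambda/(LN)$. Its values are atoms. The resulting model $P^\omega$ has $L(N+b+2)\le4NL\le K$ heads. We take
$$\lambda^2=c_0\,\tau LN^2/(b+2),$$
with $c_0$ small enough that $\lambda\le1/2$.

**Step 3: each bit is hard to recover.** Flipping one bit affects only one value of $t$. It moves mass $\lambda/(LN)$ between two atoms, each of which has mass at least $1/(2L(b+2))$. The $\chi^2$ divergence for one example is thus at most
$$\frac{4\lambda^2(b+2)}{TLN^2}=\frac{4c_0H}{Tn}\le\frac1{2n},$$
provided that $c_0$ is small. By Pinsker's inequality, the two laws of the sample are at total variation distance at most $1/2$.

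Draw $\omega$ uniformly and generate the sample. Then draw $\omega'$ from the posterior, independently of $\omega$ given the sample. Each bit of $\omega'$ is a randomized test of the corresponding bit of $\omega$. The two bits therefore differ with probability at least $1/4$.

**Step 4: from bits to transport.** Define
$$G_{l,t}(v)=\sum_{a\in\{0,1\}^b}\big((-1)^{\omega_{l,a,t}}-(-1)^{\omega'_{l,a,t}}\big)(-1)^{a\cdot v}.$$
For a fresh $v$, Parseval's identity and Step 3 give $\mathbb EG_{l,t}^2\ge N$. Both $\omega$ and $\omega'$ are marginally uniform, so $\mathbb EG_{l,t}^4\le48N^2$. Hölder's inequality gives
$$\mathbb E|G_{l,t}|\ge\frac{(\mathbb EG_{l,t}^2)^{3/2}}{(\mathbb EG_{l,t}^4)^{1/2}}\ge\frac{\sqrt N}7.$$

At $x=(e_t,v)$, we have
$$\sum_i(-1)^i\,(P_x^\omega-P_x^{\omega'})(\{y_{l,i}\})=\frac\lambda{LN}G_{l,t}(v).$$
On the set of atoms, $W_p^p$ is at least $s^p$ times the total variation distance. Consequently,
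$$\mathbb EW_p^p(P_X^\omega,P_X^{\omega'})\ge\frac{s^p\lambda}{14\sqrt N}\ge\frac{c\,L^{-p/k}\sqrt{\tau LN}}{(b+2)^{p+1/2}}\ge\frac{c\,\varepsilon(K,\tau)^p}{(\log n)^{p+1/2}}.$$

For any estimator, the pairs $(\hat P,\omega)$ and $(\hat P,\omega')$ have the same law. By the triangle inequality, the left side is at most $2^p\,\mathbb EW_p^p(\hat P_X,P_X^\omega)$. Taking $p$-th roots proves the bound for some $\omega$. ∎

*Proof of Proposition 3.1.* Consider the heads $Y=a\cdot X/t$, where $a\in\{0,1\}^m$ has exactly $t$ ones. Their number is
$$N=\binom mt\ge4^t\ge2n(t+1).$$
The function $\phi(y)=\cos(\pi ty)/(\pi t)$ is $1$-Lipschitz and bounded by $1$. For the head $a$, we have
$$\pi t\int\phi\,dP_x=(-1)^{a\cdot x}.$$
These $N$ functions of $x$ are orthonormal.

Fix the training inputs. Each target takes one of $t+1$ values. The function $x\mapsto\int\phi\,d\hat P_x$ therefore lies in a space of dimension at most $n(t+1)$ that does not depend on $a$. By Bessel's inequality, the squared distance from $(-1)^{a\cdot x}$ to this space, averaged over $a$, is at least
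$$1-n(t+1)/N\ge1/2.$$
Average over the training inputs and choose the worst $a$. ∎
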